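# The price of positive semidefiniteness in pointwise covariance estimation for longitudinal or functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a covariance function can be estimated at individual points when the estimate must be positive semidefinite (PSD). The data are $n$ independent curves on an interval, each observed with noise at independent random times. For a twice continuously differentiable covariance and a bounded number of observations per curve, kernel smoothers have pointwise error of order $n^{-1/3}$, but they need not be PSD. We show that this defect cannot be removed without loss.

Over a class defined by smoothness and moment bounds, every PSD estimator with risk $O(n^{-1/3})$ on a rectangle away from the diagonal has worst-case risk at least of order $n^{-1/4}$ on the diagonal. The minimax pointwise risk among PSD estimators is of order $(\log n/n)^{1/3}$. Both rates are attained. They are the two ends of one trade-off, which we determine up to constants, including one in an exponent, for every integer smoothness $\beta\ge2$ and for sparse to dense sampling. If the error variance may vary smoothly in time, no PSD estimator has error $O_p(n^{-1/3})$ at every fixed point in every fixed Gaussian model, although an unconstrained estimator does.

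*Keywords:* Covariance function; Functional data; Longitudinal data; Lower bound; Pointwise risk; Positive semidefiniteness

## 1. Introduction

The covariance function of longitudinal or functional data is usually estimated by smoothing products of residuals from the same subject. Yao [17] derived the pointwise asymptotic distributions of the resulting Nadaraya–Watson and local linear estimators. For a twice continuously differentiable covariance $C$, and a slowly growing number $N$ of observations per subject, his Corollaries 3 and 4 give the rate $\{nEN(N-1)\}^{-1/3}$.

Later work has extended this theory in several directions. Li and Hsing [13] obtained uniform rates, and Zhang and Wang [18] obtained limit laws for all sampling frequencies. Cai, Li and Hu [3] gave simultaneous Gaussian approximations. Minimax rates were established by Cai and Yuan [4] and Yan and Yao [16] for integrated loss, and by Berger and Holzmann [1] for supremum loss under synchronous design.

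A smoothed covariance surface is generally not PSD, and so cannot be used as the covariance of a process. Common remedies are to discard negative spectral components [6,7], or to fit a model that is PSD by construction [8,15]. For integrated squared loss the constraint is harmless, because projection on the PSD cone cannot increase the error. For supremum loss, a nearest PSD approximation at most doubles the error, an observation used for matrices by Datta and Zou [5]. Neither argument applies to the error at a given point, which is the subject of [17]. It is natural to ask whether those results can be improved so that they hold for an estimator that is itself a covariance function.

The answer is negative. For twice continuously differentiable $C$ and bounded $N$, our results are as follows. The first two are minimax statements over the class defined in Section 2.

1. A PSD estimator that keeps the rate $n^{-1/3}$ on one off-diagonal rectangle cannot estimate the variance $C(t,t)$ faster than $n^{-1/4}$. This pair of rates is attainable.
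2. The best rate that a PSD estimator can guarantee at all points is $(\log n/n)^{1/3}$.
3. If the error variance is a smooth function of time, the obstruction does not depend on asking for uniformity. For every sequence of PSD estimators there are a fixed Gaussian model and a fixed point at which the error, multiplied by $n^{1/3}$, is not tight.

The lower bounds cited above apply to unrestricted estimators and so cannot detect this loss. We know of no earlier lower bound for these data that separates PSD estimators from unrestricted ones.

The mechanism is as follows. At resolution $h$, an accurate estimator must respond to the data in each of about $h^{-2}$ off-diagonal cells. A PSD matrix can follow that much independent noise only if its diagonal is $h^{-1/2}$ times larger than the response. The conclusion resembles the constrained risk inequality of Brown and Low [2], but here accuracy at some points forces inaccuracy at other points. The proof uses a Rademacher bound for Gram matrices of the kind found in Srebro and Shraibman [14].

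Section 2 gives the general lower and upper bounds. Section 3 applies them to minimax rates. Section 4 treats a fixed covariance function, and Section 5 contains a discussion.

## 2. General results on pointwise errors for random design

Let $X_1,\dots,X_n$ be independent copies of a jointly measurable process $X$ on $[0,1]$, with covariance $C$. We observe the times $T_{ij}$ and the responses
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,N_i,\quad i=1,\dots,n.$$
Fix an integer $\beta\ge2$ and a constant $R\ge1$. The following assumptions hold throughout.

**(A1.1)** The $N_i$ are i.i.d. copies of an integer variable $N\ge2$, independent of all other variables. The law of $N$ is given, may depend on $n$, and satisfies $EN^4\le R(EN)^4$.

**(A1.2)** The pairs $(T_{ij},\varepsilon_{ij})$ are i.i.d. and independent of the $X_i$, with $E(\varepsilon_{ij}\mid T_{ij})=0$. The density $f$ of $T_{ij}$ satisfies $1/R\le f\le R$.

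The moment bound in (A1.1) is equivalent to the one in [17]. Let $\|C\|_\beta$ be the largest supremum norm of the partial derivatives of orders $0,\dots,\beta$. Let $\mathcal P$ be the class of models that also satisfy

**(B1)** $C$ has $\beta$ continuous derivatives, $\|C\|_\beta\le R$, and $E(Y_{ij}^{16}\mid T_{ij})\le R$.

The mean and the design density are unknown and need not be smooth. Put
$$\bar N=EN,\qquad m=n\bar N^2,\qquad \rho=m^{-\beta/(2\beta+2)},\qquad \Lambda(\delta)=m\delta^{2+2/\beta},$$
and let $r=\lceil\beta/2\rceil$ and $\alpha=1/\{8(r+1)^2\}$. We consider accuracies $\delta$ in the range
$$\max(\rho,n^{-1/2})\le\delta\le1. \tag{1}$$
In this range $\Lambda(\delta)\ge1$.

Estimators are jointly measurable in the data and $(s,t)$. An estimator is *PSD* if each realization is a symmetric nonnegative definite kernel. We write $[s]$ for the unit mass at $s$, and $C(\nu,\nu')=\iint C\,d\nu\,d\nu'$ for finitely supported signed measures. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Constants denoted by $c$ or implicit in $\lesssim$ do not depend on $n$, $\delta$ or the law of $N$.

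We use three standard facts.

**(F1)** A $d\times d$ matrix $M$ with independent centered entries satisfies $E\|M\|\lesssim d^{1/2}\max_{k,l}(EM_{kl}^4)^{1/4}$ [10].

**(F2)** For independent random signs $\zeta_i$, real numbers $x_i$, 2-Lipschitz maps $\chi_i$ and a bounded set $\mathcal B$ of vectors,
$$E\sup_{B\in\mathcal B}\sum_i\zeta_ix_i\chi_i(B_i)\le2E\sup_{B\in\mathcal B}\sum_i\zeta_ix_iB_i.$$
This is the contraction principle [11, Section 4.2].

**(F3)** Two normal laws with equal means and covariances $\Sigma_1,\Sigma_2\succeq c_0\mathrm{Id}$ have Kullback–Leibler (KL) divergence at most $\|\Sigma_1-\Sigma_2\|_F^2/(2c_0^2)$.

### 2.1. Two comparison inequalities

We begin with a Gaussian matrix model. Under $P_0$, let $G$ be a $K\times K$ matrix of independent standard normal variables. Under $P_{kl}$, the mean of $G_{kl}$ is changed to $A>0$. Let $u_1,\dots,u_K,v_1,\dots,v_K$ be Euclidean vectors that depend on $G$ and on an independent randomization.

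**Lemma 1.** *Let $\chi_{kl}:\mathbb R\to[0,1]$ be 2-Lipschitz, and put*
$$g_k=\frac1K\sum_l(E_{kl}-E_0)\chi_{kl}(\langle u_k,v_l\rangle),\qquad 
p(\gamma)=\frac1K\sum_k\{P_0(|u_k|^2>\gamma)+P_0(|v_k|^2>\gamma)\}.$$
*Then, for every $\gamma>0$,*
$$\frac1K\sum_k(g_k)_+\le2p(\gamma)+c(1+\gamma)e^{3A^2/2}K^{-1/2}.$$

**Proof.** The likelihood ratios $L_{kl}=\exp(AG_{kl}-A^2/2)$ are i.i.d. under $P_0$. They have mean one, variance at most $e^{A^2}$, and $E_0(L_{kl}-1)^4\le2e^{6A^2}$. Let $\mathcal K=\{k:g_k>0\}$.

Replace by zero every vector whose squared length exceeds $\gamma$. This changes $\chi_{kl}(\langle u_k,v_l\rangle)$ by at most $1\{|u_k|^2>\gamma\}+1\{|v_l|^2>\gamma\}$. By the Cauchy–Schwarz inequality,
$$\frac1K\sum_lP_{kl}(|u_k|^2>\gamma)\le P_0(|u_k|^2>\gamma)+(e^{A^2}/K)^{1/2}.$$
The same holds for $v_l$ when we average over $k$. Hence the replacement changes $K^{-1}\sum_{k\in\mathcal K}g_k$ by at most $2p(\gamma)+2(e^{A^2}/K)^{1/2}$.

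Let $\mathcal B$ be the set of matrices $(\langle x_k,y_l\rangle)$ with all $|x_k|^2,|y_l|^2\le\gamma$. After the replacement, $K^{-1}\sum_{k\in\mathcal K}g_k$ is at most
$$K^{-2}E_0\sup_{B\in\mathcal B}\sum_{k\in\mathcal K}\sum_l(L_{kl}-1)\chi_{kl}(B_{kl})
\le4K^{-2}E\sup_{B\in\mathcal B}\sum_{k,l}M_{kl}B_{kl},$$
where $M_{kl}=\zeta_{kl}(L_{kl}-1)1\{k\in\mathcal K\}$. Here we used symmetrization and (F2). The last supremum is at most $\gamma K\|M\|$, and (F1) completes the proof. ∎

To transfer this inequality to longitudinal data, fix disjoint closed intervals $I,J\subset(0,1)$ of positive length. Let $I$ lie to the left of a point $z$, and $J$ to its right. For small $h$, take $K\asymp1/h$ and grids
$$s_k=s_1+(k-1)(r+1)h,\qquad t_l=t_1+(l-1)(r+1)h,\qquad 1\le k,l\le K,$$
such that $s_k+jh\in I$ and $t_l+jh\in J$ for $0\le j\le r$.

Let $\psi$ be smooth and supported in $(-1/2,1/2)$, with $0\le\psi\le1=\psi(0)$. Define
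$$\psi_k(t)=\psi\Big(\frac{t-s_k}h\Big),\qquad \nu_k=\sum_{j=0}^r(-1)^j\binom rj[s_k+jh].$$
Define $\phi_l$ and $\nu_l'$ in the same way from $t_l$. Then $\int\psi_k\,d\nu_k=\int\phi_l\,d\nu_l'=1$, and all other integrals of these bumps against these measures vanish.

Put $w_{ik}=\sum_j\psi_k(T_{ij})^2$, $w'_{il}=\sum_j\phi_l(T_{ij})^2$ and $x=\bar Nh$. For $q\le4$, the expected number of ordered $q$-tuples of distinct observations falling in $q$ specified bump supports is at most $EN^q(Rh)^q\lesssim x^q$. Expanding the products therefore gives, for $k\ne k'$,
$$Ew_{ik}w'_{il}\lesssim x^2,\qquad Ew_{ik}^2w_{il}'^2\lesssim x^2+x^4,\qquad Ew_{ik}w_{ik'}w_{il}'^2\lesssim x^3+x^4. \tag{2}$$

In our models, $X$ will be the sum of a base process $X^0$, with covariance $C_0$, and an independent perturbation. Let $\mathcal D$ be generated by all $N_i$, $T_{ij}$ and $X_i^0(T_{ij})$, together with the responses at times less than $z$. Call the other responses the *right responses*. Let $a,b>0$ and $\tau=ab$. Consider a model $P$ and variables $\eta_{ik}$ with the following properties.

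**(C1)** Given $\mathcal D$, the right responses are jointly normal, with covariance at least $c_0\mathrm{Id}$ for a constant $c_0>0$.

**(C2)** Each $\eta_{ik}$ is $\mathcal D$-measurable and depends only on subject $i$. Given the counts and times, the $\eta_{ik}$ are independent centered normal variables with variances $\lesssim a^2w_{ik}$.

Let $\tilde P_{kl}(\cdot\mid\mathcal D)$ be obtained from $P(\cdot\mid\mathcal D)$ by adding $b\eta_{ik}\phi_l(T_{ij})$ to each $Y_{ij}$. Let $\chi$ equal $0$ on $(-\infty,1/4]$, equal $1$ on $[3/4,\infty)$, and be linear in between. For a PSD estimator $\hat C$, now write
$$\chi_{kl}=\chi\Big(\frac{(\hat C-C_0)(\nu_k,\nu_l')}{\tau}\Big),\qquad
g_k=\frac1K\sum_l\{\tilde E_{kl}(\chi_{kl}\mid\mathcal D)-E(\chi_{kl}\mid\mathcal D)\},$$
$$p(\gamma)=\frac1K\sum_k\big[P\{\hat C(\nu_k,\nu_k)>\gamma\tau\}+P\{\hat C(\nu_k',\nu_k')>\gamma\tau\}\big].$$

**Lemma 2.** *If (C1) and (C2) hold and $h\gtrsim\max(n^{-1/4},m^{-1/6})$, then for every $\gamma>0$,*
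$$\frac1K\sum_kE(g_k)_+\le2p(\gamma)+c(1+\gamma)h^{1/2}\exp(c\tau^2mh^2).$$

**Proof.** The Gram matrix $\Gamma$ of the $K^2$ shift vectors is block diagonal in $l$. Block $l$ has entries $b^2\sum_i\eta_{ik}\eta_{ik'}w'_{il}$. By (C2) and (2), $E\Gamma$ is diagonal with entries $\lesssim\tau^2nx^2=\tau^2mh^2$. Independence of the subjects gives
$$\frac{E\|\Gamma-E\Gamma\|_F^2}{(\tau^2nx^2)^2}
\lesssim\frac{K^3(x^3+x^4)+K^2(x^2+x^4)}{nx^4}
\lesssim\frac1{n\bar Nh^4}+\frac1{nh^3}+\frac1{mh^4}\lesssim h.$$
The last step uses $n\bar N=(nm)^{1/2}\gtrsim h^{-5}$. Thus $\|\Gamma\|\le c\tau^2mh^2$ outside a $\mathcal D$-measurable event of probability $O(h)$. On that exceptional event we use $g_k\le1$.

Outside it, condition on $\mathcal D$, and center and whiten the right responses. By (C1), the whitened shifts are the columns of $A\Xi$, where $A^2=c\tau^2mh^2$ and $\|\Xi\|\le1$. The whitened responses can then be generated from the matrix $G$ of Lemma 1 as
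$$\Xi\,\mathrm{vec}(G)+(\mathrm{Id}-\Xi\Xi^T)^{1/2}\omega,$$
with $\omega$ an independent standard normal vector. This gives the correct law under the null and under all $K^2$ alternatives.

Since $\hat C$ is PSD, the values of $\hat C/\tau$ on the measures $\nu_k,\nu_l'$ form the Gram matrix of some vectors $u_k,v_l$. Apply Lemma 1 and integrate over $\mathcal D$. ∎

### 2.2. Lower bound for positive semidefinite estimators

Fix $f$, and let the errors be $N(0,\sigma^2)$ and independent of the times, with $\sigma>0$ fixed. Let $X^0$ be any process whose covariance $C_0$ has $\beta$ continuous derivatives. For $\epsilon_0>0$, let $\mathcal N$ consist of the models $X=X^0+W$, where $W$ is an independent centered Gaussian process whose covariance has $\beta$ continuous derivatives and $\|\cdot\|_\beta$-norm at most $\epsilon_0$.

**Theorem 1.** *There are $c_1,c_2>0$, depending only on $\beta,R,\sigma,C_0,\epsilon_0,I,J$, with the following property. Let $\delta$ satisfy (1), and let $\hat C$ be a PSD estimator such that*
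$$P\{|\hat C(s,t)-C(s,t)|>\delta\}\le\alpha\quad\text{for all }P\in\mathcal N,\ (s,t)\in I\times J. \tag{3}$$
*Then there are $P\in\mathcal N$ and points $s,t$ with $|s-t|\le c_2\delta^{1/\beta}$ such that*
$$P\Big\{|\hat C(s,t)-C(s,t)|>c_1\delta^{1-1/(2\beta)}e^{-c_2\Lambda(\delta)}-c_2\delta\Big\}>\alpha. \tag{4}$$
*If $C_0=0$, one can take $s=t$.*

**Proof.** We may assume that $\delta$ is below a small constant. Otherwise the threshold in (4) is negative for suitable $c_1,c_2$.

Put $\tau=4^{r+1}\delta$ and $a=b=\tau^{1/2}$, and let $h$ be a large constant multiple of $\delta^{1/\beta}$. Under $P$, let
$$W=a\sum_k\xi_k\psi_k+b\sum_l\xi_l'\phi_l,$$
with independent standard normal coefficients. Under $P_{kl}$, replace $\xi_l'$ by $\xi_k$. The bumps have disjoint supports, so these covariances have norm $\lesssim\tau h^{-\beta}$. All the models therefore belong to $\mathcal N$. Also $\tau^2mh^2\asymp\Lambda=\Lambda(\delta)$, and (1) gives the condition on $h$ in Lemma 2.

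Given $\mathcal D$, the coefficient $\xi_{ik}$ of subject $i$ is normal. Call its mean $\eta_{ik}$; its variance is
$$v_{ik}=(1+a^2w_{ik}/\sigma^2)^{-1}.$$
Given the design, the $\eta_{ik}$ are independent $N(0,1-v_{ik})$, and $1-v_{ik}\le a^2w_{ik}/\sigma^2$. Thus (C1) and (C2) hold.

The models $P$ and $P_{kl}$ agree on $\mathcal D$. Given $\mathcal D$, the right responses have the same mean under $P_{kl}$ and $\tilde P_{kl}$. For subject $i$, their covariance matrices differ by
$$b^2(1-v_{ik})\big(\phi_l(T_{ij})\phi_l(T_{ij'})\big)_{j,j'},$$
and both are at least $\sigma^2\mathrm{Id}$. By (F3) and (2), the expected conditional KL divergence is at most a constant times
$$n\tau^4(x^2+x^4)\lesssim\Lambda\delta^2+\Lambda^2/n\lesssim\Lambda^2\delta^2. \tag{5}$$
By Pinsker's inequality, the total variation distance is $\lesssim\Lambda\delta\lesssim e^\Lambda h^{1/2}$.

The quantity $(C-C_0)(\nu_k,\nu_l')$ equals $0$ under $P$ and $\tau$ under $P_{kl}$. Under either model, (3) shows that with probability at least $7/8$ the errors at all $(r+1)^2$ pairs in the support of $\nu_k\otimes\nu_l'$ are at most $\delta$. On that event,
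$$|(\hat C-C)(\nu_k,\nu_l')|\le4^r\delta=\tau/4.$$
Hence $E_{kl}\chi_{kl}-E\chi_{kl}\ge3/4$. Combining this with (5) and Lemma 2 gives
$$3/4\le2p(\gamma)+c(1+\gamma)h^{1/2}e^{c\Lambda}.$$
Choose $\gamma$ so that the last term equals $1/8$. Then
$$\gamma\tau=c'\delta^{1-1/(2\beta)}e^{-c\Lambda}-\tau$$
for a constant $c'>0$. If $\gamma\le0$, (4) again holds trivially. Otherwise $p(\gamma)\ge5/16$, so one of the $2K$ measures, say $\nu$, satisfies
$$P\{\hat C(\nu,\nu)>\gamma\tau\}\ge5/32.$$
Since $2r\ge\beta$, Taylor's formula gives $C(\nu,\nu)\lesssim h^\beta\lesssim\delta$. At one of the $(r+1)^2$ pairs in the support of $\nu\otimes\nu$, the error therefore exceeds $4^{-r}(\gamma\tau-c\delta)$ with probability at least $5/\{32(r+1)^2\}>\alpha$. This proves (4).

If $C_0=0$, then $C(s,s)\le\tau$ for all $s$. Positivity also gives $\hat C(\nu,\nu)\le4^r\max_s\hat C(s,s)$, with the maximum taken over the support of $\nu$. The same argument then yields a diagonal point. ∎

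### 2.3. An estimator attaining the bound

**Theorem 2.** *For each $\delta$ satisfying (1), there are an estimator $\tilde C$ and a PSD estimator $\hat C$ such that, for all models in $\mathcal P$ and all $s,t\in[0,1]$,*
$$E|\tilde C(s,t)-C(s,t)|\le c_3\delta,$$
$$E|\hat C(s,t)-C(s,t)|\le c_3\delta+c_3\delta^{1-1/(2\beta)}e^{-c_4\Lambda(\delta)}1\{|s-t|\le\delta^{1/\beta}\}. \tag{6}$$
*The constants $c_3,c_4>0$ depend only on $\beta$ and $R$.*

**Proof.** *Construction.* Let $N'=\max(2,\lceil\bar N/2\rceil)$. The Paley–Zygmund inequality gives $P(N\ge N')\ge1/(4\sqrt R)$. Keep the first $N'$ observations of the first $\lceil n/(8\sqrt R)\rceil$ subjects with $N_i\ge N'$. If there are too few such subjects, which has probability $O(1/n)$, return zero. This changes $n$ and $m$ by bounded factors. We may therefore assume that $N_i=N$ is deterministic and $m=nN^2$.

Divide $[0,1]$ into $K=\lceil\delta^{-1/\beta}\rceil$ cells of length $h=1/K$. By (1),
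$$K\lesssim n^{1/4},\qquad m^{-1/2}\lesssim h\delta. \tag{7}$$
Let $\Phi(t)\in\mathbb R^d$, with $d=\beta K$, list the $L^2$-orthonormal Legendre polynomials of degree less than $\beta$ on the cells. It has at most $\beta$ nonzero entries, and $|\Phi(t)|^2\lesssim K$.

Put $V_{ij}=Y_{ij}\Phi(T_{ij})$, let $\bar V$ be their average, and define
$$S=\frac1{nN(N-1)}\sum_i\sum_{j\ne j'}V_{ij}V_{ij'}^T-\bar V\bar V^T.$$
Let $\hat\Omega$ be the average of $\Phi(T_{ij})\Phi(T_{ij})^T$, with eigenvalues below $1/R$ raised to $1/R$. Put $\hat q(t)=\hat\Omega^{-1}\Phi(t)$.

Let $\hat\lambda$ be the least $\lambda\ge0$ such that
$$S+B+\lambda\,\mathrm{Id}\succeq0$$
for some symmetric $B$ with $\max_{k,l}|B_{kl}|\le h\delta$. Let $\hat B$ be the corresponding matrix of least Frobenius norm. Define
$$\tilde C(s,t)=\hat q(s)^TS\hat q(t),\qquad \hat C(s,t)=\hat q(s)^T(S+\hat B+\hat\lambda\,\mathrm{Id})\hat q(t).$$
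The second estimator is PSD. Since $\hat\Omega$ is block diagonal,
$$|\hat C(s,t)-\tilde C(s,t)|\lesssim\delta+K\hat\lambda\,1\{s,t\text{ lie in the same cell}\}.$$
It suffices to prove the bound for $\tilde C$ and
$$E\hat\lambda\lesssim m^{-1/2}(1+K^{1/2}e^{-c\Lambda(\delta)}). \tag{8}$$

*Decomposition.* Put $x_i=E(V_{ij}\mid X_i)=\int X_i\Phi f$ and $U_{ij}=V_{ij}-x_i$. Define
$$u_i=\frac1N\sum_jU_{ij},\qquad Z_i=\frac1{N-1}\sum_{j\ne j'}U_{ij}U_{ij'}^T,\qquad Z=n^{-1/2}\sum_iZ_i.$$
Let $\mathbf X$ and $\mathbf U$ have rows $(x_i-\bar x)^T$ and $u_i^T$. Direct expansion gives
$$S=\frac1n(\mathbf X^T\mathbf X+\mathbf X^T\mathbf U+\mathbf U^T\mathbf X)-\bar u\bar u^T+m^{-1/2}Z. \tag{9}$$
Given $X_i$, the $U_{ij}$ are independent and centered. For a symmetric matrix $B$, it follows that
$$E\langle Z_1,B\rangle^2\le4E(V_{11}^TBV_{12})^2\lesssim\iint\{\Phi(s)^TB\Phi(t)\}^2\,ds\,dt=\|B\|_F^2. \tag{10}$$
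Since $Z_1$ is symmetric, the bound $E\langle Z_1,B\rangle^2\lesssim\|B\|_F^2$ extends to all $B$.

Burkholder's inequality gives $(E|\sum_j d_j|^4)^{1/2}\lesssim\sum_j(E|d_j|^4)^{1/2}$ for martingale differences in a Euclidean space. Apply it conditionally on $X_i$, once for $u_i$ and twice for $Z_i$. We obtain
$$E(|u_i|^4\mid X_i)\lesssim K^2N^{-2}E(Y_{i1}^4\mid X_i),\qquad E\|Z_1\|_F^4\lesssim K^4. \tag{11}$$

*The error of $\tilde C$.* Let $S_0=\operatorname{cov}(x_1)$. Each coordinate of $x_i$ has $L^4$ norm $\lesssim h^{1/2}$. For each coordinate of $V_{ij}$, the conditional second moment given $X_i$ is bounded in $L^2$. By (9) and (10), each entry of $S-S_0$ has expected absolute value at most a constant times
$$hn^{-1/2}+\{h/(nN)\}^{1/2}+(nN)^{-1}+m^{-1/2}\lesssim h\delta.$$
The second term is the geometric mean of the first and the last.

Let $\Omega=\int\Phi\Phi^Tf$ and $q(t)=\Omega^{-1}\Phi(t)$. Raising eigenvalues is a Frobenius projection onto a convex set containing $\Omega$. Hence each block of $\hat\Omega-\Omega$ has expected norm $\lesssim\{K/(nN)\}^{1/2}\lesssim\delta$. We have $|q|,|\hat q|\lesssim K^{1/2}$, and the entries of $S_0$ are $O(h)$. Therefore
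$$E|\tilde C(s,t)-q(s)^TS_0q(t)|\lesssim\delta.$$
The weight $q(s)^T\Phi(\cdot)f(\cdot)$ is supported on the cell of $s$, has bounded $L^1$ norm, and reproduces polynomials of degree less than $\beta$. Taylor's formula gives $|q(s)^TS_0q(t)-C(s,t)|\lesssim h^\beta\le\delta$.

*The part of $S$ that involves $\mathbf X$.* Let $\Pi$ be the orthogonal projection onto the span of the constant vector and the columns of $\mathbf X$. Its rank is at most $d+1$. The columns of $\mathbf X$ are orthogonal to constants, so completing the square in (9) gives
$$S\succeq m^{-1/2}Z-n^{-1}\mathbf U^T\Pi\mathbf U. \tag{12}$$
Condition on all the $X_i$, and put $M=\max_iE(Y_{i1}^4\mid X_i)^{1/2}$. By (B1), $EM\lesssim n^{1/8}$. Applying the Cauchy–Schwarz inequality within each cell gives
$$\|E(u_iu_i^T\mid X_i)\|_F\le N^{-1}\|E(V_{i1}V_{i1}^T\mid X_i)\|_F\lesssim K^{1/2}M/N.$$
The conditional mean of $\mathbf U^T\Pi\mathbf U=\sum_{i,i'}\Pi_{ii'}u_iu_{i'}^T$ thus has Frobenius norm $\lesssim K^{3/2}M/N$. By independence and (11), its conditional mean squared deviation in that norm is at most a constant times
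$$\sum_{i,i'}\Pi_{ii'}^2K^2M^2/N^2\lesssim K^3M^2/N^2.$$
Using (7), we conclude that
$$n^{-1}E\|\mathbf U^T\Pi\mathbf U\|\lesssim\frac{K^{3/2}n^{1/8}}{nN}\lesssim m^{-1/2}. \tag{13}$$

*The term $Z$.* Put $A=m^{1/2}h\delta$, so that $A^2\asymp\Lambda(\delta)$. On $d\times d$ matrices define
$$F(D)=\min\{\|D-B\|:\max_{k,l}|B_{kl}|\le A\}.$$
This function is convex and 1-Lipschitz in the Frobenius norm. For symmetric $D$, the minimizer can be taken symmetric. By (12) and (13), $E\hat\lambda\lesssim m^{-1/2}\{1+EF(Z)\}$.

Symmetrization and Jensen's inequality give
$$EF(Z)\le EF\Big((2\pi/n)^{1/2}\sum_i\xi_iZ_i\Big),$$
where the $\xi_i$ are independent standard normal variables. Given the $Z_i$, the argument on the right is normal with covariance $2\pi\hat\Sigma$, where
$$\hat\Sigma=n^{-1}\sum_i\mathrm{vec}(Z_i)\mathrm{vec}(Z_i)^T.$$
By (10), $E\hat\Sigma\preceq c\,\mathrm{Id}$. By (11) and (7), $E\|\hat\Sigma-E\hat\Sigma\|_F^2\lesssim K^4/n\lesssim1$.

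Let $\Sigma'$ be the spectral part of $\hat\Sigma-E\hat\Sigma$ with eigenvalues above one. Then
$$\hat\Sigma\preceq(c+1)\mathrm{Id}+\Sigma',\qquad E\operatorname{tr}\Sigma'\lesssim1.$$
Increasing the covariance of a centered normal vector increases the expectation of a convex function. Hence $EF(Z)\le EF(cG)+c$, where $G$ has independent standard normal entries.

To bound $F(cG)$, take for $B$ the matrix $cG$ with its entries clipped to $[-A,A]$. By (F1),
$$EF(cG)\lesssim K^{1/2}\{E(c|G_{11}|-A)_+^4\}^{1/4}\lesssim K^{1/2}e^{-c'A^2}.$$
This proves (8). Together with (7), it gives (6). ∎

If $\hat B$ is forced to be zero, the same proof gives (6) without the exponential factor. In that case $\hat C=\tilde C$ whenever $s$ and $t$ lie in different cells, so any limit law of $\tilde C$ at a fixed off-diagonal point is preserved.

## 3. Applications to minimax rates of covariance estimators

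In this section we apply Theorem 1 with $X^0=0$, uniform $f$, and $\sigma$ and $\epsilon_0$ small enough that $\mathcal N\subset\mathcal P$. All statements are for sufficiently large $n$.

### 3.1. Optimal accuracy away from the diagonal

**Corollary 1.** *Suppose that $\bar N\le n^{1/(2\beta)}$, and fix $M>0$. Every PSD estimator with*
$$\sup_{\mathcal P}\sup_{(s,t)\in I\times J}E|\hat C(s,t)-C(s,t)|\le M\rho$$
*satisfies*
$$\sup_{\mathcal P}\sup_tE|\hat C(t,t)-C(t,t)|\gtrsim m^{-(2\beta-1)/(4\beta+4)},$$
*with a constant depending on $M$, $I$ and $J$. Conversely, there is a PSD estimator whose risk is at most of this order everywhere, and is $O(\rho)$ whenever $|s-t|>\rho^{1/\beta}$.*

**Proof.** The condition on $\bar N$ means that $\rho\ge n^{-1/2}$. Markov's inequality gives (3) with $\delta=\max(1,M/\alpha)\rho$, for which $\Lambda(\delta)$ is constant. The threshold in (4) is then of order $\rho^{1-1/(2\beta)}=m^{-(2\beta-1)/(4\beta+4)}$. The converse is Theorem 2 with $\delta=\rho$. ∎

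For $\beta=2$, the two rates are $m^{-1/3}$ and $m^{-1/4}$.

### 3.2. Equal accuracy at all points

Let
$$\mathcal R=\inf_{\hat C}\sup_{\mathcal P}\sup_{s,t}E|\hat C(s,t)-C(s,t)|,$$
and let $\mathcal R^+$ be the same infimum over PSD estimators. The supremum over points is outside the expectation. The first rate below is the familiar one and is included for comparison.

**Corollary 2.** *For every sampling plan satisfying (A1.1),*
$$\mathcal R\asymp n^{-1/2}+\Big(\frac1m\Big)^{\beta/(2\beta+2)},\qquad
\mathcal R^+\asymp n^{-1/2}+\Big(\frac{\log m}m\Big)^{\beta/(2\beta+2)}.$$

**Proof.** For the upper bound on $\mathcal R$, use $\tilde C$ with $\delta=\max(\rho,n^{-1/2})$. For $\mathcal R^+$, use $\hat C$ with
$$\delta=\max\{n^{-1/2},(c\log m/m)^{\beta/(2\beta+2)}\}.$$
For large $c$ we have $e^{-c_4\Lambda(\delta)}\le1/m\le\delta^{1/(2\beta)}$, so (6) is $O(\delta)$.

For the lower bound on $\mathcal R$, first compare two centered normal random intercepts with variances $v$ and $v(1+n^{-1/2})$, for a small constant $v$. Next compare the models $P$ and $P_{11}$ from the proof of Theorem 1, with $\delta=\rho$. Their KL divergence is $\lesssim n\tau^2x^2\lesssim1$ by (F3) and (2). Both comparisons have bounded divergence, so Le Cam's two-point inequality [12] gives $\mathcal R\gtrsim n^{-1/2}+\rho$.

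Finally, let a PSD estimator have maximal risk $\mathcal R'$, and put $\delta=\max(\mathcal R'/\alpha,\rho,n^{-1/2})$. By the preceding paragraph, $\delta\lesssim\mathcal R'$. If $\delta>m^{-1/4}$, the required lower bound already holds.

Otherwise, Markov's inequality gives (3) at all points. The threshold in (4) must therefore be below $\delta$, that is,
$$c_1\delta^{-1/(2\beta)}e^{-c_2\Lambda(\delta)}<1+c_2.$$
It follows that $\Lambda(\delta)\gtrsim\log m$, which gives the required bound. ∎

Positivity therefore also moves the boundary between sparse and dense sampling. The pointwise root-$n$ rate is attainable exactly when $\bar N\gtrsim n^{1/(2\beta)}$. A PSD estimator can attain it exactly when $\bar N\gtrsim n^{1/(2\beta)}(\log n)^{1/2}$.

## 4. Extension to a fixed covariance function

The limit theorems in [17] concern a fixed model and a fixed point, whereas (3) is a uniform requirement. We now remove the uniformity. To do so, we let the error variance depend on time, as is done for example in [3].

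Let $\Theta$ consist of the pairs $\theta=(C,\sigma^2)$, where $C$ is a PSD kernel on $[0,1]^2$, $\sigma^2$ is a strictly positive function on $[0,1]$, and both have $\beta$ continuous derivatives. Fix $f$. Under $P_\theta$, the process $X$ is centered Gaussian with covariance $C$, and $\varepsilon_{ij}$ given $T_{ij}$ is $N(0,\sigma^2(T_{ij}))$.

**Theorem 3.** *Suppose that $\bar N\le n^{1/(2\beta)}$ for all large $n$. For every sequence of PSD estimators $\hat C_n$, there are a fixed $\theta\in\Theta$ and a fixed $(s,t)\in(0,1)^2$ such that*
$$\rho^{-1}\{\hat C_n(s,t)-C(s,t)\}$$
*is not bounded in $P_\theta$-probability. In contrast, the estimator $\tilde C$ with $\delta=\rho$ has error $O_p(\rho)$ for every $\theta$ and every $(s,t)$.*

**Proof.** The construction of $\tilde C$ does not use the bounds in (B1), so the last assertion follows from the proof of Theorem 2. For the first assertion, suppose that the normalized error is tight for all $\theta$, $s$ and $t$.

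*Step 1: local uniformity.* With the norms of $\beta$ times continuously differentiable functions, $\Theta$ is an open subset of a complete separable metric space. For fixed $n$, the law of the data is continuous in $\theta$ in total variation. By Fatou's lemma, the sets
$$\mathcal F_M(s,t)=\big\{\theta:P_\theta(|\hat C_n(s,t)-C(s,t)|>M\rho)\le\alpha\text{ for all }n\big\},\qquad M\in\mathbb N,$$
are closed. By tightness, they cover $\Theta$. Baire's theorem shows that one of them contains a ball from a fixed countable base.

Hence, for some $M$ and some ball $\mathcal U$, the set
$$\mathcal E=\{(s,t):\mathcal U\subset\mathcal F_M(s,t)\}$$
has positive Lebesgue measure. This set is measurable, because the inclusion can be checked on a countable dense subset of $\mathcal U$. By Lebesgue's density theorem, there is an off-diagonal square $I\times J$ of which $\mathcal E$ occupies a fraction at least $1-\alpha$.

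Tensor-product Bernstein approximation preserves positive semidefiniteness and converges together with all derivatives up to order $\beta$ [9]. Thus $\mathcal U$ contains a point $\theta_0=(C_0,\sigma_0^2)$ with $C_0$ a polynomial. Put $P=P_{\theta_0}$, and let $X^0$ be the corresponding Gaussian process.

*Step 2: alternatives.* Set
$$\tau=4^{r+1}M\rho,\qquad h=H\rho^{1/\beta},\qquad a^2=c_5h^\beta,\qquad b=\tau/a,$$
where $c_5$ is small and $H\ge1$ is large enough that $b\le a$. With $\xi$ standard normal, define two models by
$$\begin{aligned}
Q_k:&\quad X=X^0+a\xi\psi_k,&&\sigma^2=\sigma_0^2-a^2\psi_k^2,\\
Q_{kl}:&\quad X=X^0+\xi(a\psi_k+b\phi_l),&&\sigma^2=\sigma_0^2-a^2\psi_k^2-b^2\phi_l^2.
\end{aligned}$$
For small $c_5$ and large $n$, both lie in $\mathcal U$.

Let $\eta_{ik}$ and $v_{ik}$ be the mean and variance of $\xi_i$ given $\mathcal D$ under $Q_k$. With $\sigma_k^2=\sigma_0^2-a^2\psi_k^2$, they are
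$$v_{ik}=\Big\{1+a^2\sum_j\frac{\psi_k(T_{ij})^2}{\sigma_k^2(T_{ij})}\Big\}^{-1},\qquad
\eta_{ik}=av_{ik}\sum_j\frac{\psi_k(T_{ij})\{Y_{ij}-X_i^0(T_{ij})\}}{\sigma_k^2(T_{ij})}.$$
These formulas show that (C1) and (C2) hold under $P$, and that $1-v_{ik}\lesssim a^2w_{ik}$.

The models $Q_k$ and $Q_{kl}$ agree on $\mathcal D$. Given $\mathcal D$, the right responses have the same law under $Q_k$ and $P$. Their conditional laws under $Q_{kl}$ and $\tilde P_{kl}$ have equal means. For subject $i$, the two covariance matrices differ by
$$b^2\phi_l(T_{ij})\phi_l(T_{ij'})\big[1\{j\ne j'\}-(1-v_{ik})\big].$$
By (F3), the expected conditional KL divergence is at most a constant times
$$b^4mh^2+n\tau^4(x^2+x^4)=cH^{2-2\beta}+o(1),$$
where $c$ does not depend on $H$. Fix $H$ so large that the corresponding total variation distance is eventually at most $1/4$.

On $\mathcal D$, the models $Q_k$ and $P$ differ only in the off-diagonal covariances $a^2\psi_k(T_{ij})\psi_k(T_{ij'})$. Their KL divergence is therefore $\lesssim a^4mh^2$, and so is at most a constant $L\ge1$.

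*Step 3: large values of the quadratic form.* Take $K=\lfloor|I|/\{(r+1)h\}\rfloor-1$. Choose $s_1-\min I$ and $t_1-\min J$ independently and uniformly in $[0,(r+1)h]$. Write $\mathrm{Av}$ for the average over these two offsets and over $k,l$.

Each pair $(s_k+jh,t_l+j'h)$ is then uniform on a subrectangle that fills a fraction $1-o(1)$ of $I\times J$. Thus all $(r+1)^2$ such pairs lie in $\mathcal E$ with probability at least $7/8-o(1)$. When they do, the argument of Theorem 1 gives
$$E_{Q_{kl}}\chi_{kl}-E_{Q_k}\chi_{kl}\ge3/4.$$
Otherwise this difference is at least $-1$. By Step 2, for large $n$,
$$\mathrm{Av}\,E_{Q_k}g_k\ge\tfrac78\cdot\tfrac34-\tfrac18-\tfrac14-o(1)\ge\tfrac14.$$
Since $0\le(g_k)_+\le1$, the variational inequality for KL divergence gives
$$8L\,E_{Q_k}(g_k)_+\le L+\log E_Pe^{8L(g_k)_+}\le L+e^{8L}E_P(g_k)_+.$$
Therefore $\mathrm{Av}\,E_P(g_k)_+\ge Le^{-8L}$. Apply Lemma 2 with $\gamma=h^{-1/4}$. As $\tau^2mh^2$ is constant, we obtain
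$$\liminf_{n\to\infty}\mathrm{Av}\,p(\gamma)>0. \tag{14}$$

*Step 4: contradiction.* The kernel $C_0$ is a PSD polynomial, so it has finite rank. There are thus points $z_1,\dots,z_q\in(0,1)$ and polynomials $\pi_1,\dots,\pi_q$ such that
$$e_s=[s]-\sum_i\pi_i(s)[z_i]$$
satisfies $C_0(e_s,e_s)=0$ for every $s$. Tightness under $P$ implies that $\hat C_n(e_s,e_s)=O_p(\rho)$ for each $s\in(0,1)$, and that $\hat C_n(z_i,z_i)=O_p(1)$. Now
$$\nu_k=\sum_j(-1)^j\binom rj e_{s_k+jh}+\sum_i\Big(\int\pi_i\,d\nu_k\Big)[z_i],$$
where $|\int\pi_i\,d\nu_k|\lesssim h^r\lesssim\rho^{1/2}$. The same holds for $\nu_l'$. The map $\nu\mapsto\hat C_n(\nu,\nu)^{1/2}$ is a seminorm, so for some $c>0$,
$$\mathrm{Av}\,p(\gamma)\lesssim\int_{I\cup J}P\{\hat C_n(e_s,e_s)>c\gamma\rho\}\,ds+\sum_iP\{\hat C_n(z_i,z_i)>c\gamma\}.$$
Since $\gamma\to\infty$, the right side tends to zero by dominated convergence. This contradicts (14). ∎

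## 5. Discussion

The pointwise covariance theory of [17] depends on allowing estimates outside the PSD cone. Theorem 1 applies to every method of enforcing positivity, including eigenvalue truncation, reduced-rank likelihood and penalized fitting. Together with Theorem 2, it shows that off-diagonal accuracy $\delta$ costs a worst-case error near the diagonal of order
$$\delta+\delta^{1-1/(2\beta)}\exp\{-c\,m\delta^{2+2/\beta}\},$$
with different constants $c$ in the lower and upper bounds. Under sparse sampling, a study that needs both rate-optimal pointwise inference and a valid covariance for prediction should therefore use two estimates.

Some questions remain. We have not matched the constants in the exponent, and the estimator of Theorem 2 uses the smoothness $\beta$. Theorem 1 and both corollaries hold with the constant error variance of [17]. Theorem 3, however, uses a varying error variance to hide its perturbations, and we do not know whether it remains true when that variance is constant.
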